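# Predictive Error Guarantees without a Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We reduce the online prediction of long-term targets to ordinary online regression. The target may be any function of the future. It need not be a discounted sum, obey a recursion, or ever become known exactly. We require only that in each round the learner can form provisional estimates of the targets so far, within a known Euclidean distance $\Delta$ of the truth.

The reduction accepts *any* deterministic regression algorithm, for any function class, with no stability condition. On every fixed sequence of $T$ rounds, its expected squared error exceeds that of any predictor in the class by at most $17\Delta^2$ plus half the regression algorithm's regret bound, taken on a label range widened by $O(\Delta\log^3T)$. It makes $O(T\log T)$ calls to that algorithm in expectation. With polynomially many calls, the widening falls to $O(\Delta\log^2T)$, and adaptive adversaries can be handled with an additive term $O(\Delta^2\log^2T)$. For every function class, the guarantee is minimax optimal up to logarithmic factors in the label range and the additive term. A label range of order $\Delta\sqrt{\log T}$ is necessary in general.

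## 1 INTRODUCTION

Policy evaluation asks a learner to predict, at each step, a quantity that depends on the whole future of a stream of observations. Reinforcement learning usually takes this quantity to be a geometrically discounted sum of rewards. That choice gives a Bellman equation, and both *Temporal Difference* learning (Sutton, 1988) and the *Residual Gradient* method (Baird, 1995) work by enforcing it. Many long-term quantities have no such equation. Examples are hyperbolically discounted returns (Fedus et al., 2019), the best future payoff under a hyperbolic discount, and measurements that keep being revised after their first release.

Schapire and Warmuth (1996) and Li (2008) bounded the prediction error of particular linear methods on arbitrary sequences. Sun and Bagnell (2015) replaced these specific analyses by a reduction. They showed that any algorithm that is stable and has no regret on the Bellman error predicts within a factor $2(1+\gamma)^2/(1-\gamma)^2$ of the best predictor in its class. They later treated mirror descent on the temporal difference loss (Sun and Bagnell, 2016). All of these arguments rest on the one-step recursion of the discounted sum.

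Another approach is to wait until a target is nearly known and then apply a reduction for delayed feedback (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Foster and Simchowitz (2020) do this in control, and Qiu et al. (2025) give logarithmic regret for delayed regression. Waiting works well when the influence of the future decays geometrically. When it decays polynomially, the resulting bounds are polynomial in $T$, even for two predictors. The closest model to ours is that of Bar-On and Mansour (2024), in which past losses are revised arbitrarily. They treat finitely many actions with specific algorithms, and their bounds are at least of order $\sqrt T$.

We show that the reduction from long-term prediction to no-regret learning needs neither a Bellman equation nor stability. Its cost is governed by the *outstanding error* $\Delta$, the largest Euclidean distance between the current estimates of the targets and their true values. The best predictor's error enters with coefficient one.

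For example, consider the target $v_t=\sup_{k\ge0}r_{t+k}/(1+k)$ with rewards in $[0,1]$. Against $N$ predictors, waiting gives a regret bound of order $\sqrt{T\log N}$. Our reduction gives $O(\log^4T\,\log N)$, and it applies equally to linear, kernel and nonparametric classes.

The regression algorithm is never shown an estimate of a target. It is trained on our own predictions plus random signs. When estimates are revised, we occasionally discard a stretch of its training and draw that stretch again. The selection tilts the law of the signs by a density that is *additive* over rounds. This passes the revision to the algorithm while cancelling its reaction to recent labels, which is the effect that stability conditions are introduced to control.

Several tools are borrowed. Keep-or-resample couplings come from lazy online learning (Kalai and Vempala, 2005; Geulen et al., 2010). Random signs stand in for unknown labels in Rakhlin et al. (2012). Predicting the root of a scalar equation is the method of defensive forecasting (Vovk et al., 2005). The normalized sums in Lemma 3.1 are familiar from Auer et al. (2002), and Romoff et al. (2019) split value functions across time scales.

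## 2 PRELIMINARIES

### 2.1 PROBLEM SETTING

There are $T\ge2$ rounds. Round $t$ has a feature $\mathbf x_t$ and a real *target* $v_t$. The feature lies in an arbitrary set and may include the round number or the whole history.

In round $t$ the learner receives $\mathbf x_t$ and a vector of *provisional estimates*
$$y^t=(y^t_1,\dots,y^t_t)$$
of $v_1,\dots,v_t$. It then announces a prediction $p_t$, which cannot be changed later. The estimates may be supplied from outside or computed from observed rewards. We let $B$ be a bound on the initial guesses $|y^t_t|$.

A *stream* consists of the features, estimates and targets. We make no statistical assumption about it. Unless we speak of an adaptive adversary, the stream is arbitrary but does not depend on the learner's random choices.

For a predictor $f^*$ in a class $\mathcal F$, the prediction errors are $e_t=p_t-v_t$ and $e_t^*=f^*(\mathbf x_t)-v_t$. The *regret* is $\sum e_t^2-\sum e_t^{*2}$. Unmarked sums, inner products and Euclidean norms run over all rounds. A subscript $I$ restricts a vector to the rounds in $I$, and $a_+=\max(a,0)$.

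### 2.2 NO-REGRET ONLINE REGRESSION

An online regression algorithm $\mathcal A$ sees $\mathbf x_t$, predicts $q_t$, and immediately receives a label $z_t$. We assume that $\mathcal A$ is deterministic and that its state can be copied. One prediction followed by one update is a *call*.

We say that $\mathcal A$ has regret bound $R_Y$ if, for all labels in $[-Y,Y]$ and all $f^*\in\mathcal F$,
$$\sum(q_t-z_t)^2-\sum(f^*(\mathbf x_t)-z_t)^2\le R_Y(f^*).\tag{1}$$
The bound may depend on $T$ and on the feature sequence. Clipping preserves (1), so we take $|q_t|\le Y$.

The obvious use of $\mathcal A$ is to *refit*: in round $t$, run it from scratch on the labels $y^t_1,\dots,y^t_{t-1}$ and announce its next prediction. This can fail however accurate the estimates are.

**Theorem 2.1** *There is an algorithm with $R_Y=1+2Y$ for $\mathcal F=\{0\}$, where $Y\ge1$, with the following property. For every $\eta\in(0,1]$, refitting it has regret $T-1$ on a stream in which every $y^t$ is within distance $\eta$ of $(v_1,\dots,v_t)$.*

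**Proof** The algorithm predicts $1$ in the round after its first nonzero label, and $0$ in all other rounds. Its regret is at most $\max_{|z|\le Y}[(1-z)^2-z^2]=1+2Y$. Let all targets and estimates be zero, except that $y^t_{t-1}=\eta$. Refitting then predicts $1$ in every round $t\ge2$. ∎

### 2.3 OUTSTANDING ERROR

Our one condition concerns the stream and places no restriction on $\mathcal A$.

**Definition (Outstanding Error)** A stream has outstanding error at most $\Delta$ if
$$\sum_{s\le t}(y^t_s-v_s)^2\le\Delta^2\qquad\text{for every }t\le T.\tag{2}$$

Suppose the targets are known functions of a sequence $\omega=(\mathbf x_1,r_1,\mathbf x_2,r_2,\dots)$, where $r_t$ is observed after prediction $t$. Define
$$\Delta_T^2=\sup\sum_{s\le t}\big(v_s(\omega)-v_s(\omega')\big)^2,\tag{3}$$
where the supremum is over $t\le T$ and over pairs $\omega,\omega'$ that agree in everything observed before prediction $t$. Evaluating the targets on any completion of the observed history gives estimates that satisfy (2) with $\Delta=\Delta_T$.

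In particular, let $v_t=\phi(\mathbf x_t,r_t,\mathbf x_{t+1},\dots)$. Let $\mathrm{var}_k$ be the largest change in $\phi$ when its first $k$ feature–reward pairs are held fixed. Then
$$\Delta_T^2\le\sum_{k=0}^{T-1}\mathrm{var}_k^2.\tag{4}$$
Thus square-summable dependence on the future gives bounded outstanding error, whatever the form of $\phi$.

Revisions of the estimates generalize Bellman residuals. For the discounted sum, take any value guesses $w_t$ and set $y^t_s=\sum_{i=s}^{t-1}\gamma^{i-s}r_i+\gamma^{t-s}w_t$. Then
$$y^{t+1}_s-y^t_s=\gamma^{t-s}(r_t+\gamma w_{t+1}-w_t).$$
Here each revision is a scalar times a known vector. Under (2), a revision may point in any direction.

## 3 ONLINE LEARNING FOR GENERAL LONG-TERM TARGETS

Fix parameters $\Delta>0$ and $\zeta\in(0,\tfrac12]$, and set
$$L=\lceil\log_2T\rceil,\qquad \sigma=\frac{144\,\Delta L^2}{\zeta},\qquad Y=B+2L\Delta+\sigma.\tag{5}$$

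For $k=0,\dots,L$, cut the rounds into consecutive *level-$k$ blocks* of length $2^k$, the last possibly shorter. Let $N_k$ be their number, so that $\sum_{k=1}^LN_k<2^L<2T$. Let $t_k(s)$ be the last round of the level-$k$ block containing $s$.

For $k\ge1$, the level-$k$ *revision* of target $s$ is $y_s^{t_k(s)}-y_s^{t_{k-1}(s)}$. On each level-$k$ block $I$, project the vector of revisions onto the ball of radius $2\Delta$ and call the result $d^k_I$. It is known by the last round of $I$. Define
$$\tilde v_t=y^t_t+\sum_{k=1}^Ld^k_t.\tag{6}$$

Suppose (2) holds. The revisions on $I$ vanish outside its first level-$(k-1)$ sub-block. On that sub-block they are the difference of two estimate vectors, so their norm is at most $2\Delta$. The projections then change nothing, the sum (6) telescopes, and
$$\tilde v=y^T,\qquad\|v-\tilde v\|\le\Delta.\tag{7}$$

We need two lemmas. The first hedges against a revision that is not yet known. Given numbers $u_t$ that arrive one at a time during a block $I$, define the *hedge*
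$$S_t=\frac{\Delta^2}{T^2}+\sum_{s\in I,\ s\le t}u_s^2,\qquad c_t=\frac{2\Delta u_t}{\sqrt{S_t}}\;\mathbf 1\{S_{t-1}\le(8L\Delta)^2\}.\tag{8}$$

**Lemma 3.1** *For all $u,d\in\mathbb R^I$ with $\|d\|\le2\Delta$,*
$$\|d-c\|\le8\Delta\sqrt L,\qquad 2\langle d-c,u\rangle\le\frac{\|u\|^2}{8L}+\frac{4\Delta^2}{T}.$$

**Proof** Put $A=8L\Delta$, and let $\tau$ be the last round of $I$ with $S_{\tau-1}\le A^2$. The first round of $I$ qualifies, so $\tau$ exists. We have $u_t^2/S_t\le\min\{1,\ln(S_t/S_{t-1})\}$. Using the logarithm for $t<\tau$ and the bound $1$ for $t=\tau$,
$$\|c\|^2\le4\Delta^2\big(1+2\ln(8LT)\big)\le28L\Delta^2.$$
The first claim follows because $2+\sqrt{28}<8$.

Next, $u_t^2/\sqrt{S_t}\ge\sqrt{S_t}-\sqrt{S_{t-1}}$. Also $\sqrt{S_\tau}\ge\min(\|u\|,A)$, since either $\tau$ ends the block or $S_\tau>A^2$. Hence $\langle c,u\rangle\ge2\Delta\big(\min(\|u\|,A)-\Delta/T\big)$. Together with $\langle d,u\rangle\le2\Delta\|u\|$, this gives
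$$2\langle d-c,u\rangle\le4\Delta(\|u\|-A)_++4\Delta^2/T.$$
The second claim follows from $(a-A)_+\le a^2/(4A)$. ∎

The second lemma takes the place of stability. Let $(\mathcal G_t)$ be a filtration. For $t\in I$, let $\epsilon_t\in\{-1,1\}$ be $\mathcal G_{t+1}$-measurable and uniform given $\mathcal G_t$, and let $\theta_t$ be $\mathcal G_t$-measurable. Define
$$Z_t=1+\sum_{s\in I,\ s\le t}\chi_s\theta_s\epsilon_s,\qquad \chi_t=\mathbf 1\{|Z_s-1|\le\zeta/2\text{ for all }s<t\}.\tag{9}$$
The *weight* $Z$ is the value of $Z_t$ at the end of $I$.

**Lemma 3.2** *Suppose that $\|\theta\|\le\zeta/(9\sqrt L)$ always holds. Then:*

1. *$|Z-1|\le\zeta$ and $\mathbb EZ=1$.*
2. *The probability that $\chi_t=0$ for some $t\in I$ is at most $2e^{-10L}$.*
3. *For every bounded $\mathcal G_t$-measurable $\varphi$,*
$$\mathbb E[Z\epsilon_t\varphi]=\mathbb E[\chi_t\theta_t\varphi].\tag{10}$$

**Proof** The process $Z_t$ is a martingale with steps of size at most $\zeta/9$. It stops once it is more than $\zeta/2$ from $1$. This proves part 1.

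For real $\lambda$, the process $\exp\big(\lambda(Z_t-1)-\frac{\lambda^2}2\sum_{s\le t}\chi_s\theta_s^2\big)$ is a nonnegative supermartingale. The maximal inequality, optimized over $\lambda$ of each sign, bounds the probability in part 2 by
$$2\exp\Big(-\frac{(\zeta/2)^2}{2\zeta^2/(81L)}\Big)=2e^{-81L/8}.$$

For part 3, expand $Z$ by (9). A term with $s>t$ contributes zero, by conditioning on $\mathcal G_s$. The constant and the terms with $s<t$ contribute zero, by conditioning on $\mathcal G_t$. The term $s=t$ gives (10), because $\epsilon_t^2=1$. ∎

The left side of (10) is an expectation under the law tilted by $Z$, while the right side is under the original law. The identity holds however sharply $\varphi$ depends on earlier signs.

**The reduction.** The *state* consists of $L$ copies $\mathcal A^1,\dots,\mathcal A^L$ of the regression algorithm and, for each level $k\ge1$, a record of the numbers $u^k_t,c^k_t,\epsilon^k_t$ in its current block. We define a recursive procedure $\mathrm{RUN}(I)$.

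For a level-$0$ block $I=\{t\}$:

1. Obtain the prediction $q^k_t$ of each copy $\mathcal A^k$ at $\mathbf x_t$.
2. Solve for $p_t$ in
$$p_t=y^t_t+\sum_{k=1}^Lc^k_t,\tag{11}$$
where $c^k_t$ is the hedge (8) in the current level-$k$ block, with $u^k_t=q^k_t-p_t$.
3. Draw independent uniform signs $\epsilon^k_t$, and give $\mathcal A^k$ the label $p_t+\sigma\epsilon^k_t$.

The right side of (11) is continuous and nonincreasing in $p_t$, and it stays within $2L\Delta$ of $y^t_t$. So there is a unique solution, and every label lies in $[-Y,Y]$. We treat this scalar equation as solved exactly.

For a block $I$ of level $k\ge1$, a *trial* clears the level-$k$ record and then calls $\mathrm{RUN}$ on the level-$(k-1)$ blocks inside $I$, in order. The trial's weight $Z$ is computed from (9), using its level-$k$ record and
$$\theta_t=2L\,(d^k_t-c^k_t)/\sigma.\tag{12}$$
By Lemma 3.1 and (5), $\|\theta\|\le\zeta/(9\sqrt L)$. The procedure $\mathrm{RUN}(I)$ is:

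1. Save the state and perform a *first trial*, of weight $Z$.
2. With probability $\min(Z,1)$, *retain* this trial and return.
3. Otherwise perform further trials, each on a duplicate of the saved state and with fresh randomness. Accept a trial of weight $Z'$ with probability $(Z'-1)_+/\zeta$. *Retain* the first accepted trial by overwriting $\mathcal A^k$ with that trial's copy of $\mathcal A^k$. The rest of the state stays as the first trial left it.

The forecaster calls $\mathrm{RUN}$ on the level-$L$ block. The *live* execution is the one that passes through first trials at every level, and its values $p_t$ are the announced predictions. Further trials of $I$ use only data available by the last round of $I$, so the forecaster is online.

**Theorem 3.3** *Let $\mathcal A$ be any deterministic algorithm satisfying (1), with $Y$ as in (5). For every fixed stream and every $f^*\in\mathcal F$,*
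$$\mathbb E\sum e_t^2\le\sum e_t^{*2}+\tfrac12R_Y(f^*)+9\Delta^2+8\|v-\tilde v\|^2.\tag{13}$$
*In particular, if the outstanding error is at most $\Delta$, then*
$$\mathbb E\sum e_t^2\le\sum e_t^{*2}+\tfrac12R_Y(f^*)+17\Delta^2.\tag{14}$$
*The expected number of calls to $\mathcal A$ is at most $2LT(1+\zeta)^L$.*

**Proof** *Step 1: the law of a retained trial.* Consider a call $\mathrm{RUN}(I)$ at level $k\ge1$, and condition on everything before it. The stream is fixed, so its trials are independent with a common law $P_0$.

Within one trial, let $\mathcal G_t$ be generated by all randomness used before the recorded sign $\epsilon^k_t$ is drawn. This includes the randomness of further trials at lower levels. Those trials work on duplicates, so they alter neither $\mathcal A^k$ nor the level-$k$ record.

The variables $p_t$, $q^k_t$ and $c^k_t$ are $\mathcal G_t$-measurable. So is $\theta_t$, because $d^k_t$ is a fixed number, even though the learner learns it only later. Thus Lemma 3.2 applies under $P_0$.

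Since $\mathbb E_0Z=1$, we can put $\pi=\mathbb E_0(1-Z)_+=\mathbb E_0(Z-1)_+$. Further trials begin with probability $\pi$. If $\pi>0$, each is accepted with probability $\pi/\zeta$, and the accepted trial has density $(Z-1)_+/\pi$ with respect to $P_0$. In every case the retained trial has density
$$\min(Z,1)+(Z-1)_+=Z.\tag{15}$$

*Step 2: the number of calls.* The expected number of further trials is at most $\zeta$. Let $C_k$ be the supremum, over blocks and starting states, of the expected number of level-$0$ executions in a level-$k$ call. Wald's identity gives $C_k\le2(1+\zeta)C_{k-1}$, with $C_0=1$. This induction also shows that every call terminates almost surely. Each level-$0$ execution makes $L$ calls to $\mathcal A$, and $2^L<2T$, which gives the stated bound.

*Step 3: one level.* Fix $k\ge1$. In any trial write $g_t=f^*(\mathbf x_t)-p_t$. For the label $z_t=p_t+\sigma\epsilon^k_t$,
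$$(q^k_t-z_t)^2-(f^*(\mathbf x_t)-z_t)^2=(u^k_t)^2-g_t^2+2\sigma\epsilon^k_t(g_t-u^k_t).\tag{16}$$

Only level $k$ ever overwrites $\mathcal A^k$. So at the end of the live execution, this copy's history is the concatenation of the retained trials of the level-$k$ blocks. That history is a valid run of $\mathcal A$ on $\mathbf x_1,\dots,\mathbf x_T$. By (1), the sum of (16) over the retained trials is at most $R_Y(f^*)$.

Take expectations block by block. By (15), the expectation of a quantity in the retained trial equals the expectation of $Z$ times that quantity in the first trial. From here on, all variables refer to the live execution. Apply (10) to the last term of (16), and use $\frac12\le Z\le\frac32$ for the other two. With $n^k_t=(1-\chi^k_t)(d^k_t-c^k_t)$, equation (12) gives
$$R_Y(f^*)\ge\mathbb E\Big[\tfrac12\|u^k\|^2-\tfrac32\|g\|^2+4L\langle d^k-c^k-n^k,\;g-u^k\rangle\Big].\tag{17}$$

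Sum Lemma 3.1 over the blocks of level $k$, and use $-2\langle n^k,u^k\rangle\le\|u^k\|^2/(8L)+8L\|n^k\|^2$. This gives
$$2\langle d^k-c^k-n^k,u^k\rangle\le\frac{\|u^k\|^2}{4L}+\frac{4\Delta^2N_k}{T}+8L\|n^k\|^2.$$
Divide (17) by $2L$ and substitute this bound. The terms in $\|u^k\|^2$ cancel, leaving
$$2\,\mathbb E\langle d^k-c^k-n^k,g\rangle\le\frac{R_Y(f^*)}{2L}+\frac{3\,\mathbb E\|g\|^2}{4L}+\frac{4\Delta^2N_k}{T}+8L\,\mathbb E\|n^k\|^2.\tag{18}$$

*Step 4: all levels.* Put $\rho=v-\tilde v+\sum_kn^k$ and $M=\sum_k\mathbb E\|n^k\|^2$. By (6) and (11),
$$v-p=\rho+\sum_{k=1}^L(d^k-c^k-n^k).$$
The regret equals $2\langle v-p,g\rangle-\|g\|^2$. Summing (18) over $k$, its expectation is at most
$$\tfrac12R_Y(f^*)+8\Delta^2+8LM+\mathbb E\big[2\langle\rho,g\rangle-\tfrac14\|g\|^2\big].$$
The last term is at most $4\,\mathbb E\|\rho\|^2\le8\|v-\tilde v\|^2+8LM$.

On each block, $\|n^k_I\|^2\le64L\Delta^2$ by Lemma 3.1, and $n^k_I\ne0$ with probability at most $2e^{-10L}$ by Lemma 3.2. There are fewer than $2T$ blocks, so
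$$16LM\le4096\,L^2\,T\,e^{-10L}\Delta^2\le\Delta^2,$$
where we used $T\le2^L$. This proves (13), and (14) follows from (7). ∎

Two settings of $\zeta$ are useful:

| $\zeta$ | Label range $Y$ | Expected calls |
|---|---|---|
| $1/(2L)$ | $B+O(\Delta\log^3T)$ | $O(T\log T)$ |
| $1/2$ | $B+O(\Delta\log^2T)$ | $O(T^{1.6})$ |

Inequality (13) holds without condition (2). An unusually large revision is charged only for the part that the projection removes.

**Corollary 3.4** *Let $\bar p_t$ be the expectation of $p_t$ when the reduction is run on the data observed up to round $t$. On every stream satisfying (2), including one chosen adaptively, the deterministic predictions $\bar p_t$ have regret at most $\frac12R_Y(f^*)+17\Delta^2$, simultaneously for all $f^*\in\mathcal F$. Replacing each $\bar p_t$ by an average of $T^2$ fresh runs takes polynomially many calls in expectation and adds at most $12L^2\Delta^2$ to the expected loss.*

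**Proof** The value $\bar p_t$ is a fixed function of the data up to round $t$. Apply (14) and Jensen's inequality to whichever stream is realized.

Every run predicts within $2L\Delta$ of $y^t_t$. So the average $\hat p_t$ of $T^2$ fresh runs satisfies $\mathbb E|\hat p_t-\bar p_t|\le2L\Delta/T$. By (2), $|\hat p_t+\bar p_t-2v_t|\le2(2L+1)\Delta\le6L\Delta$. Multiplying these bounds and summing over $t$ gives the second claim. ∎

## 4 ALGORITHMS

Every deterministic regression algorithm now yields a long-term predictor, with no further analysis of its updates. In this section we assume (2) and take $\zeta=\frac12$.

### 4.1 FINITE CLASSES

For $N\ge2$ predictors clipped to $[-Y,Y]$, exponential weights has $R_Y=8Y^2\ln N$ (Cesa-Bianchi and Lugosi, 2006, Ch. 3). Subtracting $y^t_t$ from the $t$-th target, its estimates and all predictions in round $t$ lets us take $B=0$. The regret is then
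$$O(\Delta^2\log^4T\,\log N).\tag{19}$$
No convexity is needed, so this covers finite families of decision trees.

Consider $v_t=\sup_{k\ge0}r_{t+k}/(1+k)^\beta$ with $\beta>0$ and rewards in $[0,1]$. By (4), $\Delta_T^2\le\sum_{k=1}^Tk^{-2\beta}$. Equality holds, as one sees by comparing zero rewards with a single unit reward in round $T$. For fixed $N$, the bound (19) is therefore polylogarithmic when $\beta\ge\frac12$, and is $\tilde O(T^{1-2\beta})$ when $\beta<\frac12$. Here $\tilde O$ hides powers of $\log T$. Theorem 5.2 shows that this exponent is optimal.

In comparison, waiting $D$ rounds and applying the standard delay reduction gives $O(D\log N+TD^{-\beta})$. This is of order $T^{1/(1+\beta)}$ at the best $D$.

### 4.2 LINEAR PREDICTORS

Let $f^*(\mathbf x)=\mathbf w^\top\mathbf x$ with $\mathbf x\in\mathbb R^n$ and $\|\mathbf x\|\le X$. The Vovk–Azoury–Warmuth forecaster has
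$$R_Y(\mathbf w)=\|\mathbf w\|^2+nY^2\ln(1+TX^2/n)$$
(Cesa-Bianchi and Lugosi, 2006, Ch. 11). The long-term regret is thus
$$\tfrac12\|\mathbf w\|^2+O\big(\Delta^2+n(B^2+\Delta^2\log^4T)\ln(1+TX^2/n)\big).$$

### 4.3 GRADIENT DESCENT IN AN RKHS

Let $\mathcal F$ be the ball of radius $F$ in a reproducing kernel Hilbert space with $K(\mathbf x,\mathbf x)\le X^2$. The square loss has gradients of norm at most $2X(FX+Y)$. Projected gradient descent from the origin (Zinkevich, 2003) therefore has $R_Y=2FX(FX+Y)\sqrt T$. The long-term regret is at most
$$FX(FX+Y)\sqrt T+17\Delta^2,$$
with no dependence on the dimension.

### 4.4 OTHER CONVEX LOSSES

The reduction also handles losses that are themselves revealed gradually. Let $\ell_t$ be differentiable and $\alpha$-strongly convex on $[-P,P]$, with $\alpha\ge0$ and $|\ell_t'|\le G$. Let $\mathcal F$ take values in $[-P,P]$. The learner plays $a_t\in[-P,P]$. Suppose that in round $t$ it has estimates of the past slopes $(\ell_s'(a_s))_{s<t}$ with Euclidean error at most $\Gamma$.

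**Corollary 4.1** *For $\lambda>0$, set $\Delta=P+\lambda(G+\Gamma)$ and $B=0$ in (5). There is a deterministic learner such that, for all $f^*\in\mathcal F$,*
$$\sum\ell_t(a_t)-\sum\ell_t(f^*(\mathbf x_t))\le\frac{R_Y(f^*)+34\Delta^2}{4\lambda}+2P^2T\Big(\frac1\lambda-\alpha\Big)_+.$$

**Proof** Let $a_t$ be the prediction $\bar p_t$ of Corollary 3.4, clipped to $[-P,P]$. We treat the boundary as in Cutkosky (2020). Put $m_t=\ell_t'(a_t)$, but replace it by $\max(m_t,0)$ if $\bar p_t>P$, and by $\min(m_t,0)$ if $\bar p_t<-P$.

Use the targets $v_t=a_t-\lambda m_t$ and the initial guesses $y^t_t=0$. Estimate past targets by applying the same formula to the estimated slopes. The modification of the slope is $1$-Lipschitz, so (2) holds.

Write $f_t=f^*(\mathbf x_t)$. By construction, $|a_t-v_t|\le|\bar p_t-v_t|$ and $\ell'_t(a_t)(a_t-f_t)\le m_t(a_t-f_t)$. Moreover,
$$2\lambda m_t(a_t-f_t)=(a_t-v_t)^2-(f_t-v_t)^2+(a_t-f_t)^2.$$
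Sum over $t$ and apply Corollary 3.4. The claim follows from $\ell_t(a_t)-\ell_t(f_t)\le\ell'_t(a_t)(a_t-f_t)-\frac\alpha2(a_t-f_t)^2$ and $|a_t-f_t|\le2P$. ∎

For a finite class with fixed $P$, $G$, $\Gamma$ and $\alpha>0$, the choice $\lambda=1/\alpha$ gives polylogarithmic regret.

## 5 LOWER BOUNDS

We examine the guarantee first for a fixed class, then for a fixed target, and finally for its logarithmic overhead.

Let $\mathrm{Reg}(\mathcal F,Y)$ be the minimax regret of deterministic online regression over $T$ rounds with labels in $[-Y,Y]$. Let $\mathrm{Reg}_{\rm long}(\mathcal F,\Delta)$ be the corresponding minimax regret over streams with $|y^t_t|\le\Delta$ and outstanding error at most $\Delta$.

**Theorem 5.1** *For every class $\mathcal F$ and every $\Delta>0$,*
$$\mathrm{Reg}(\mathcal F,\Delta)\le\mathrm{Reg}_{\rm long}(\mathcal F,\Delta)\le\tfrac12\,\mathrm{Reg}(\mathcal F,\,291\Delta L^2)+17\Delta^2.$$

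**Proof** Ordinary regression with labels in $[-\Delta,\Delta]$ is the special case $y^t_t=0$ and $y^t_s=v_s$ for $s<t$. This gives the first inequality. The second is Corollary 3.4 with $B=\Delta$ and $\zeta=\frac12$. ∎

**Theorem 5.2** *Consider any target for which $\Delta_T$ in (3) is positive and finite. Every two-element class admits regret $O(\Delta_T^2\log^4T)$. There is a two-element class, with predictors depending only on the round number, against which every learner has expected regret at least $\Delta_T^2/5$ on some stream.*

**Proof** The upper bound is (19). For the lower bound, choose $t,\omega,\omega'$ for which the sum in (3) is at least $\frac45\Delta_T^2$. Take the two predictors $s\mapsto v_s(\omega)$ and $s\mapsto v_s(\omega')$. On each of these streams, one predictor makes no error. The learner's first $t$ predictions have the same law on both. Since $\frac12(p-a)^2+\frac12(p-b)^2\ge\frac14(a-b)^2$, its expected loss averaged over the two streams is at least $\Delta_T^2/5$. ∎

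With immediate bounded labels, two predictors can be combined with constant regret. Bounded outstanding error does not allow this.

**Theorem 5.3** *Let $T=2^L$. There is a class of two constant predictors such that every learner has expected regret at least $L/648$ on some stream with $B=0$ and outstanding error at most $7$.*

**Proof** Let $r_1,\dots,r_{2T}$ be independent uniform signs. For a block $I$, let $I^+$ be the next interval of the same length. Put $b_I=\operatorname{sign}\sum_{s\in I^+}r_s$, with $\operatorname{sign}0=0$. Writing $I_k(t)$ for the level-$k$ block containing $t$, define
$$v_t=L^{-1/2}\sum_{k=1}^L2^{-k/2}\,b_{I_k(t)}.$$

The estimate $y^t_s$ keeps those terms of $v_s$ whose interval $I^+$ ends before round $t$. In particular $y^t_t=0$. Term $k$ is missing only if $2^{k+1}\ge t-s+1$, so
$$|y^t_s-v_s|\le\frac5{\sqrt{L(t-s+1)}},\qquad\sum_{s\le t}(y^t_s-v_s)^2\le\frac{25(1+\ln T)}L\le49.$$

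The target $v_t$ has mean zero given everything observed before prediction $t$. Hence every learner has expected loss at least $\mathbb E\sum v_t^2$. Put $V=\sum v_t$ and $a=\mathbb E|V|/T$. The better of the constants $\pm a$ has loss $\sum v_t^2-2a|V|+a^2T$. The expected regret is therefore at least $(\mathbb E|V|)^2/T$.

We use the consequence $(\mathbb E|W|)^2\ge(\mathbb EW^2)^3/\mathbb EW^4$ of Hölder's inequality. Write $V=L^{-1/2}\sum_kV_k$, where $V_k=2^{k/2}\sum_Ib_I$ and $I$ ranges over the level-$k$ blocks. Each $V_k$ is a sum of $T/2^k$ independent symmetric terms bounded by $2^{k/2}$. So $\mathbb EV_k^4\le3T^2$, and Minkowski's inequality gives $\mathbb EV^4\le3L^2T^2$.

Let $U=\sum_{s=1}^{2T}r_s$. For a level-$k$ block, the Hölder bound gives
$$\mathbb E[Ub_I]=\mathbb E\Big|\sum_{s\in I^+}r_s\Big|\ge2^{k/2}/\sqrt3.$$
Thus $\mathbb E[UV]\ge T\sqrt{L/3}$. Since $\mathbb EU^2=2T$, Cauchy–Schwarz gives $\mathbb EV^2\ge LT/6$. Applying the Hölder bound to $V$ yields $(\mathbb E|V|)^2\ge LT/648$. Some fixed stream attains at least the average regret. ∎

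Exponential weights has $R_Y=8Y^2\ln2$ on this class. So any general reduction with regret $O(R_Y+\Delta^2)$ needs $Y=\Omega(\Delta\sqrt{\log T})$.

## 6 CONCLUSION

When the outstanding error is at most $\Delta$, long-term prediction reduces to ordinary online regression on a label range widened by $\Delta$ times a power of $\log T$. The reduction works for any target meeting this condition, any function class and any deterministic regression algorithm. The best predictor's error enters with coefficient one, and on fixed streams a nearly linear number of calls suffices. The lower bounds show that, up to logarithmic factors, $\Delta^2$ plays the role that the squared label size plays in ordinary regression.

## 7 DISCUSSION

The best possible label range lies between orders $\Delta\sqrt{\log T}$ and $\Delta\log^2T$, and we have not determined it. For a fixed geometric discount, waiting $O(\log T)$ rounds already gives coefficient one with fewer logarithms. Our gain is for targets that settle slowly or irregularly.

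The constants in (5) are large, and we make no empirical claim. The reduction stores past features, copies the state of $\mathcal A$, takes $T$ and $\Delta$ as inputs, and may predict outside $\mathcal F$. The nearly linear bound on calls needs a stream that does not react to the learner's randomness, because Lemma 3.2 treats a future revision as a fixed vector. It remains open whether the same efficiency is possible against an adaptive adversary.
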